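# GLOBAL WEAK SOLUTIONS OF THE UNREGULARIZED MINIMIZING FLOW FOR THE MONGE–KANTOROVICH PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct global solutions of the unregularized Angenent–Haker–Tannenbaum flow which approach the minimal transport cost. The source density is smooth and positive on a smooth, bounded, connected domain of dimension $d\ge2$, and the cost is $C^2$ and nondegenerate. No convexity is assumed. Every coupling which lies between two positive multiples of the product measure is the initial value of infinitely many weak solutions that are maps at almost every time and whose cost converges to the minimum at an algebraic rate. For the quadratic cost, the lower bound alone yields a global weak solution converging to the optimal coupling. For twisted costs and absolutely continuous targets whose support has interior points, every measure preserving map is the initial value of a global distributional solution converging to the optimal map. This solution is measure preserving at almost every time after an arbitrarily short initial layer, and the layer cannot in general be removed.

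**Key words.** optimal transport, gradient flows, weak solutions, convex integration

**AMS subject classifications.** 49Q22, 35D30, 35Q35

## 1. Introduction

Angenent, Haker, and Tannenbaum [2] proposed computing optimal transport maps by a descent flow which rearranges the domain of a given map. They proved that the flow exists for a short time if the initial map is $C^{1,\alpha}$ [2, Theorem 1.1], and for all time if the velocity is smoothed [2, Theorem 1.2]. Here we construct solutions for all time without smoothing, and we choose them so that they approach the global minimum of the cost.

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected domain with $C^\infty$ boundary. Let $\mu_0$ be a probability measure with a positive density in $C^\infty(\bar\Omega)$, also written $\mu_0$. Let $\mu_1$ be a probability measure with compact support $Y\subset\mathbb R^d$. The cost $\Phi$ is $C^2$ near $\bar\Omega\times Y$, and we always assume:

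**(H)** For no $x\in\bar\Omega$ does the set $\{\Phi_x(x,y):y\in Y\}$ lie in an affine hyperplane.

In one theorem we use the following twist condition, which implies (H) by invariance of domain.

**(T)** The measure $\mu_1$ is absolutely continuous, $Y$ has interior points, and $\Phi_x(x,\cdot)$ is injective on $Y$ for every $x\in\bar\Omega$.

The quadratic cost $\frac12|x-y|^2$ satisfies (T) whenever $\mu_1$ has a positive density on a domain, as it does in [2].

**1.1. Reallocation measures and weak solutions.** Let $\mathfrak X$ be the weak* compact set of probability measures on $\bar\Omega\times Y$ with marginals $\mu_0$ and $\mu_1$. Put
$$M(\gamma)=\int\Phi\,d\gamma,\qquad M_*=\min_{\mathfrak X}M,\qquad \gamma_\times=\mu_0\times\mu_1 .$$
A map $u$ is measure preserving if $u_\#\mu_0=\mu_1$, and then $\gamma_u=(\mathrm{id}\times u)_\#\mu_0\in\mathfrak X$. Under (T), and also for the quadratic cost, $M$ has exactly one minimizer, and it has the form $\gamma_{u_*}$ [3], [23, Chapter 10].

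Let $\mathcal P$ be the Helmholtz projection, i.e., the orthogonal projection of $L^2(\Omega;\mathbb R^d)$ onto the complement of the gradients. For maps the flow reads
$$\partial_t(\mu_0u^t)+\operatorname{div}(u^t\otimes\mu_0v^t)=0,\qquad \mu_0v^t=-\mathcal P\{\Phi_x(x,u^t)\}.\tag{1.1}$$
A *weak solution* is a weak* continuous curve $\gamma^t\in\mathfrak X$ such that
$$\int\varphi\,d\gamma^{t_1}-\int\varphi\,d\gamma^{t_0}=\int_{t_0}^{t_1}\!\!\int v^t\cdot\varphi_x\,d\gamma^t\,dt,\qquad \mu_0v^t=-\mathcal P\,\mathbb E_{\gamma^t}(\Phi_x\mid x),\tag{1.2}$$
for all $t_0<t_1$ and all $C^1$ functions $\varphi(x,y)$. This is [2, Definition 4.1] with the smoothing operator equal to the identity. The choice $\varphi=\Phi$ gives the energy identity $\frac d{dt}M(\gamma^t)=-\|\mu_0v^t\|_{L^2}^2$. Functions $\varphi$ linear in $y$ give the distributional form of (1.1).

**1.2. Main results.** We prove the following.

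**Theorem 1.1.** *Assume (H). Let $\gamma^0\in\mathfrak X$ satisfy $a\gamma_\times\le\gamma^0\le A\gamma_\times$ for some $0<a\le A<\infty$. Then there are infinitely many weak solutions on $[0,\infty)$ starting at $\gamma^0$ such that*

*(i) for almost every $t$ one has $\gamma^t=\gamma_{u^t}$ with a measure preserving map $u^t$;*

*(ii) $M(\gamma^t)-M_*\le C(1+t)^{-1/(10d+15)}$ for all $t\ge0$, where $C$ depends on the data.*

*If the minimizer of $M$ is unique, then $\gamma^t$ converges to it.*

**Corollary 1.2.** *Assume (H). The initial maps which admit a global weak solution satisfying (i) and (ii) are $L^2$ dense among all measure preserving maps.*

For the quadratic cost the initial measure may have an arbitrary singular part.

**Theorem 1.3.** *Let $\Phi=\frac12|x-y|^2$, and assume (H). Every $\gamma^0\in\mathfrak X$ with $\gamma^0\ge a\gamma_\times$ for some $a>0$ is the initial value of a weak solution on $[0,\infty)$ which converges to $\gamma_{u_*}$.*

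In particular this applies to $(1-a)\gamma+a\gamma_\times$ for every $\gamma\in\mathfrak X$ and $0<a<1$. The next theorem puts no condition on the initial map.

**Theorem 1.4.** *Assume (T). Let $u^0$ be any measure preserving Borel map, and let $\varepsilon>0$. There is a bounded distributional solution of (1.1) on $[0,\infty)$, weakly continuous in $L^2$, such that*

*(i) $u^t\to u^0$ as $t\to0$, and $u^t\to u_*$ as $t\to\infty$, both in $L^2$;*

*(ii) for almost every $t\ge\varepsilon$ the map $u^t$ is measure preserving, and $\gamma_{u^t}$ agrees with a weak solution whose cost converges at the rate in Theorem 1.1;*

*(iii) for almost every $t<\varepsilon$ the values of $u^t$ lie within $\varepsilon$ of $Y$, and $u^t_\#\mu_0$ lies within $\varepsilon$ of $\mu_1$ in total variation.*

Some restriction on the data in Theorem 1.1, and the layer in Theorem 1.4, are necessary for convergence; see section 9.2. We do not prove that (1.2) has a global solution for every $\gamma^0\in\mathfrak X$. Our solutions are rough, and we do not claim that they are limits of the smoothed flows.

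**1.3. Earlier work and method.** The vanishing smoothing limits in [2, section 10] satisfy an energy inequality and accumulate at critical points, but they are not shown to be weak solutions. Brenier [4] connected the flow with convection and pointed out that both global weak solvability and convergence to the optimal map were open. For the quadratic cost and constant $\mu_0$, Nguyen and Nguyen [19] proved global existence and exponential convergence for data close in $H^s$, $s>1+d/2$, to the gradient of a uniformly convex function. Mecherbet and Sueur [17] proved that the trajectories of local solutions are analytic. The flows in [5, 7] are different equations, which address the entropic problem.

The incompressible porous media equation is the degenerate case of (1.1) in which $u$ has one nonzero component. Blow-up of its smooth solutions on the torus is the subject of the recent preprints [10, 25]. The constructions closest to ours also concern that equation. Córdoba, Faraco, and Gancedo [8], Shvydkoy [20], Székelyhidi [22], and Isett and Vicol [14] built weak solutions by the convex integration method of De Lellis and Székelyhidi [12]. We take from these works the use of subsolutions, and from [14] the cancellation of high-frequency interactions in section 6. The initial layer in Theorem 1.4 is analogous to the initial energy jump in Wiedemann's solutions of the Euler equations [24].

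Our task is to transport a whole probability measure at each point, keep both marginals, and reach the minimum. The subsolutions come from a damped flow, in which the measure is pulled toward a cheaper one and slightly diffused. Two difficulties arise.

First, our oscillations produce only fluxes which lower the cost at every point. We meet this condition by adding divergence-free fluxes which redistribute the decrease of cost over $\Omega$. This is why no convexity is needed.

Second, the flux must be bounded, so we use diffusion of order less than one. Such diffusion need not preserve continuity [21]. We show that it gives continuity almost everywhere, and that this suffices. The proof combines Nash's inequality [18] with duality, as in [15]. For partial regularity of a related equation see [6].

## 2. Subsolutions

Write
$$w=-\Phi_x,\qquad \langle F\rangle=\int_YF\,d\mu_1,\qquad Q=(0,T)\times\Omega,\qquad z=(t,x).$$
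A *density* is a bounded function $f(x,y)$ with $f\gamma_\times\in\mathfrak X$, and $M(f)$ means $M(f\gamma_\times)$. Suprema, infima, and oscillations are essential ones. Test functions need not vanish on $\partial\Omega$, so all conservation laws include the no-flux condition. We use the standard boundedness of $\mathcal P$ on $L^q$, $1<q<\infty$, and on $C^\alpha(\bar\Omega)$, $0<\alpha<1$.

A function $F(z,y)$ is *continuous at $z_0$* if the oscillation of $F(\cdot,y)$ on $B(z_0,R)$ tends to zero with $R$, uniformly in $y$. It is *a.e. continuous* if this holds for almost every $z_0\in Q$.

By (H), the covariance matrix $\Sigma(x)$ of $w(x,\cdot)$ under $\mu_1$ is invertible. The field $G=\Sigma^{-1}(w-\langle w\rangle)$ is $C^1$ in $x$, and
$$\langle G\rangle=0,\qquad \langle G_iw_j\rangle=\delta_{ij}.\tag{2.1}$$

**2.1. Block approximations.** Partition $\bar\Omega$ into finitely many sets $E$ of diameter at most $\ell\le1$ and measure at least $c\ell^d$. Partition $Y$ into finitely many sets $F$ of diameter at most $\ell$. For $\gamma\in\mathfrak X$, the function equal to $\gamma(E\times F)/\gamma_\times(E\times F)$ on each $E\times F$ of positive measure is a density. It is at most $C\ell^{-d}$, and its cost is within $C\ell$ of $M(\gamma)$. It inherits any bounds $a\gamma_\times\le\gamma\le A\gamma_\times$, and it converges to $\gamma$ as $\ell\to0$.

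**2.2. Strict subsolutions.**

**Definition 2.1.** A *subsolution* joining the densities $f^0$ and $f^T$ is a pair of bounded functions $f\in\mathbb R$, $J\in\mathbb R^d$ on $Q\times Y$ with $\langle f\rangle=1$ and $\langle J\rangle=0$, such that for almost every $y$
$$\partial_t(\mu_0f)+\operatorname{div}(Uf+J)=0,\qquad U=\mathcal P\langle wf\rangle,\tag{2.2}$$
holds weakly with end values $f^0$ and $f^T$. It is *regular* if $f$, $J$, and $U$ are a.e. continuous.

We call $\omega_J=\langle J\cdot w\rangle$ the *work* of $J$. Testing (2.2) with $\Phi$ gives
$$\frac d{dt}M(f)=-\|U\|_{L^2}^2-\int_\Omega\omega_J\,dx.\tag{2.3}$$
A vector field $e(z)$ and a function $g(z,y)$ form a *compatible pair* if both are bounded and a.e. continuous, and
$$\langle g\rangle=0,\qquad e\cdot\langle wg\rangle=|e|^2 .$$

**Lemma 2.2.** *Let $J$ be bounded and a.e. continuous, with $\langle J\rangle=0$ and $\inf\omega_J>0$. Then $J=\sum_le_lg_l$ for $d+2^d$ compatible pairs, and*
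$$\sum_l\|g_l\|_\infty\le C_1\|J\|_\infty(\inf\omega_J)^{-1/2}.$$
*The constant $C_1$ depends only on $d$, $\|w\|_\infty$, and $\|G\|_\infty$.*

*Proof.* Put $J''_i=(\langle J_iw_i\rangle-\omega_J/2d)G_i$, without summation, and $J'=J-J''$. Consider the pairs $(\mathbf a,\phi)$ of the following two kinds.

- $\mathbf a$ is the $i$th basis vector and $\phi=J'_i$. By (2.1), $\mathbf a\cdot\langle w\phi\rangle=\omega_J/2d$.
- $\mathbf a\in\{\pm1\}^d$ and $\phi=2^{-d}\mathbf a\cdot J''$. By (2.1), $\mathbf a\cdot\langle w\phi\rangle=2^{-d-1}\omega_J$.

The products $\mathbf a\phi$ add up to $J$, and $|\phi|\le C\|J\|_\infty$. With $\tau=(\mathbf a\cdot\langle w\phi\rangle)^{1/2}/|\mathbf a|$, the pairs $(\tau\mathbf a,\phi/\tau)$ are compatible and satisfy the estimate. ∎

Set $C_d=2^{1+d/2}$ and $c_0=(4C_1C_d)^{-1}$. A subsolution is *strict* if
$$\inf f>0,\qquad\inf\omega_J>0,\qquad\|J\|_\infty<c_0(\inf f)(\inf\omega_J)^{1/2}.\tag{2.4}$$

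**Proposition 2.3.** *Let $(f,J)$ be a strict subsolution joining $f^0$ and $f^T$. Assume that $\langle wf\rangle$ is a.e. continuous and that $J$ is uniformly continuous in $z$, uniformly in $y$. Then infinitely many weak solutions on $[0,T]$ join $f^0\gamma_\times$ to $f^T\gamma_\times$ and are given by maps at almost every time.*

Sections 3 and 4 construct such subsolutions. Sections 5 and 6 prove the proposition.

## 3. The damped flow

Given a density $f^*$, we solve
$$\mu_0\partial_tf+\operatorname{div}(Uf)+\sigma\Lambda f=\kappa\mu_0(f^*-f),\qquad U=\mathcal P\langle wf\rangle .\tag{3.1}$$
The coefficients $\kappa,\sigma\in(0,1]$ are piecewise constant in time, with jumps accumulating at most at $t=0$. In this section only, $w$ may be any bounded field which is continuous in $(x,y)$ and piecewise constant in time in the same sense.

**3.1. The diffusion.** Let $\Delta$ be the Neumann Laplacian on $\Omega$, and put
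$$\beta=\frac{8d}{8d+1},\qquad N=\frac d\beta=d+\frac18,\qquad \alpha=\frac{1-\beta}2,\qquad \Lambda\theta=\int_0^1(\theta-e^{s\Delta}\theta)\frac{ds}{s^{1+\beta/2}} .$$
The semigroup $e^{s\Delta}$ is symmetric and Markov. For $s\le1$ it has Gaussian upper bounds [11], and for $0<\alpha'<1$ it satisfies $\|\nabla e^{s\Delta}\theta\|_{C^{\alpha'}}\le Cs^{-(1+\alpha')/2}\|\theta\|_\infty$ [16]. We record three consequences.

(a) The operator $\Lambda$ is symmetric, $\Lambda1=0$, and $(\Lambda\theta,\theta^+)\ge0$. By the spectral theorem and interpolation, $(\Lambda\theta,\theta)+\|\theta\|_2^2$ is equivalent to $\|\theta\|^2_{H^{\beta/2}}$.

(b) Since $\|\phi-e^{s\Delta}\phi\|_\infty\le C\sqrt s\operatorname{Lip}\phi$ and $\beta<1$, we have $\|\Lambda\phi\|_\infty\le C\operatorname{Lip}\phi$.

(c) We have $(\Lambda\theta,\phi)=\int\mathcal B\theta\cdot\nabla\phi$, where
$$\mathcal B\theta=\int_0^1\!\int_0^s\nabla e^{s'\Delta}\theta\,ds'\,\frac{ds}{s^{1+\beta/2}} .$$
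The operator $\mathcal B$ is bounded on $L^2$, and from $L^\infty$ to $C^{\alpha'}$ for $\alpha'<1-\beta$. Hence it takes bounded weakly convergent sequences in $L^\infty$ to convergent sequences in $C^\alpha$.

**3.2. The linear equation.** Let $U=\mathcal PU$ belong to $L^\infty_tL^q_x$ for all $q<\infty$, and let $j\ge1$. The Neumann problem
$$\mu_0\partial_t\theta+U\cdot\nabla\theta+\sigma\Lambda\theta=j^{-1}\Delta\theta\tag{3.2}$$
is well posed in $L^2_tH^1_x$, because the drift term is a bounded antisymmetric form on $H^1$. Its solution operator $S(t,s)$ preserves constants and $\mu_0$-integrals. Testing with $\theta^-$ shows that it preserves positivity. Its adjoint in $L^2(\mu_0)$ solves an equation of the same type in reverse time.

**Lemma 3.1.** *With $C$ independent of $U$ and $j$,*
$$\|S(t,s)\|_{L^1\to L^\infty}\le C\Big(1+\Big(\int_s^t\sigma\Big)^{-N}\Big).$$

*Proof.* Suppose $\|\theta(s)\|_{L^1(\mu_0)}\le1$, so that the same holds at later times, and put $E=\int\theta^2d\mu_0$. The embedding $H^{\beta/2}\subset L^{2d/(d-\beta)}$ gives $E^{1+1/N}\le C\|\theta\|_{H^{\beta/2}}^2$. Therefore $E'\le\sigma(CE-cE^{1+1/N})$, and $E\le C(1+(\int_s^t\sigma)^{-N})$.

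This bounds $S$ from $L^1$ to $L^2$. The same bound for the adjoint controls $S$ from $L^2$ to $L^\infty$. Compose the two, dividing $\int_s^t\sigma$ into equal parts. ∎

**3.3. Existence and almost everywhere continuity.** Put $k(t)=\int_0^t\kappa$.

**Proposition 3.2.** *For every $\gamma^0\in\mathfrak X$ there is a weak\* continuous curve $\gamma^t\in\mathfrak X$ starting at $\gamma^0$, with $\gamma^t=f(t)\gamma_\times$ for $t>0$, such that $f$ solves (3.1) weakly and has the following properties.*

*(i) $f$ is bounded for $t$ bounded away from zero, and $f(t)\ge(1-e^{-k(t)})\inf f^*$.*

*(ii) If $a\gamma_\times\le\gamma^0\le A\gamma_\times$ and $f^*\le A$, then $ae^{-k(t)}\le f(t)\le A$.*

*(iii) $\langle\psi f\rangle$ is a.e. continuous for every $\psi\in C(\bar\Omega\times Y)$.*

*Proof.* **Existence.** Let $f_j^0\gamma_\times\rightharpoonup\gamma^0$ be block approximations. Let $S_j$ solve (3.2) with the delayed drift $U_j(t)=\mathcal P\langle wf_j\rangle(t-1/j)$, taken to be zero for $t<1/j$. Define successively on intervals of length $1/j$
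$$f_j(t)=e^{-k(t)}S_j(t,0)f_j^0+\int_0^t\kappa(s)e^{k(s)-k(t)}S_j(t,s)f^*\,ds .$$
Each $f_j(t)$ is a density. It satisfies (i) and (ii) uniformly in $j$, by positivity and Lemma 3.1. Since $|\langle wf_j\rangle|\le\|w\|_\infty$, the $U_j$ are bounded in every $L^\infty_tL^q_x$.

Let $\psi\in C(Y)$ with $|\psi|\le1$. Then $\theta_j=\langle\psi f_j\rangle$ satisfies $|\theta_j|\le1$, and it solves (3.2) with an added source $\mu_0F_j$, where $|F_j|\le2$. The energy estimate gives
$$\int_0^T\sigma\|\theta_j\|^2_{H^{\beta/2}}+j^{-1}\|\nabla\theta_j\|_2^2\,dt\le C .$$
By the equation, $\mu_0\partial_t\theta_j$ is bounded in $L^2_t(H^1)^*$.

Apply the Aubin–Lions lemma away from $t=0$ and the Arzelà–Ascoli theorem, for a countable dense set of $\psi$. Along a subsequence, $f_j(t)\gamma_\times\rightharpoonup\gamma^t$ for every $t$, and $\theta_j\to\theta=\langle\psi f\rangle$ in $L^2(Q)$ for every $\psi$. Continuous functions of $(x,y)$ are uniform limits of finite sums of products, so $U_j\to U$ in $L^2(Q)$. We may now pass to the limit in the equation and in (i) and (ii).

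For the same reason it suffices to prove (iii) for $\theta$. We work in a compact subset of $Q$, near which $\sigma$ is bounded below.

**A local bound.** Fix $z_0=(t_0,x_0)$ and small numbers $0<\tau\le R$. Let $|t-t_0|<\tau$ and $t_0-3\tau<s<t_0-2\tau$. Let $\phi\ge0$ be bounded and supported in $B(x_0,\tau)$, with $\int\phi\,d\mu_0=1$. Then $\varrho(s')=S_j(t,s')^*\phi$ is a probability density with respect to $\mu_0$, and $\varrho(s')\le C(t-s')^{-N}$.

Test the equation for $\varrho$ with $|x-x_0|$. For $q>N$ the drift term is at most
$$C\|U_j\|_q\|\varrho\|_\infty^{1/q}\le C(t-s')^{-N/q}.$$
The term containing $\Lambda$ is bounded, by (b). The time integral of the viscous term is at most $Cj^{-1/2}\|\phi\|_2$, by the energy estimate. Thus
$$\int|x-x_0|\,\varrho(s)\,d\mu_0\le C\tau^{1-N/q}+Cj^{-1/2}\|\phi\|_2 .\tag{3.3}$$
For any constant $|c|\le1$, Duhamel's formula gives
$$\int(\theta_j(t)-c)\phi\,d\mu_0=\int(\theta_j(s)-c)\varrho(s)\,d\mu_0+O(\tau).$$
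Use $\varrho(s)\le C\tau^{-N}$ inside $B(x_0,R)$, and (3.3) outside. Average over $s$, let $j\to\infty$, and take the supremum over $\phi$ and $t$. The result is
$$\sup_{B(z_0,\tau)}|\theta-c|\le C\tau^{-N-1}\int_{B(z_0,4R)}|\theta-c|\,dz+C\frac{\tau^{1-N/q}}R .\tag{3.4}$$

**Conclusion.** Mollify $\mu_0\theta$ in $x$ at scale $r$. Locally in $L^2$, the error is $O(r^{\beta/2})$, and by the equation the space-time gradient of the mollification is $O(1/r)$. Optimizing in $r$ gives
$$\|\theta(\cdot+\zeta)-\theta\|_{L^2_{\rm loc}}\le C|\zeta|^{\beta/(2+\beta)},\qquad\zeta\in\mathbb R^{d+1}.$$
Since $\beta/(2+\beta)>1/4$, the function $|\theta(z_0+\zeta)-\theta(z_0)|\,|\zeta|^{-d-5/4}$ is integrable near $\zeta=0$ for almost every $z_0$. At such a point
$$\int_{B(z_0,4R)}|\theta-\theta(z_0)|\,dz=o(R^{d+5/4}).$$
In (3.4) take $c=\theta(z_0)$ and $R=\tau^b$, where $b=(N+1)/(d+5/4)<1$. Choose $q$ so that $1-N/q>b$. Both terms on the right then tend to zero with $\tau$. ∎

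## 4. A flux with positive work

We now write the damping and the diffusion in (3.1) as a flux which satisfies (2.4). We use [9, Theorem 2]: there is a bounded linear operator $\mathcal D$ from the functions of mean zero in $C^\alpha(\bar\Omega)$ to $C^{1,\alpha}(\bar\Omega;\mathbb R^d)$ such that $\operatorname{div}\mathcal Dh=h$ and $\mathcal Dh=0$ on $\partial\Omega$.

**Lemma 4.1.** *There is a constant $c_1\in(0,1]$, depending only on $\Omega,\mu_0,\mu_1,\Phi$, with the following property. Let $0<a,D\le1\le A$, and set*
$$\kappa=c_1a^2DA^{-2},\qquad\sigma=c_1\kappa DA^{-1}.\tag{4.1}$$
*Suppose that the densities $f(t)$ solve (3.1) with $w=-\Phi_x$, and that*
$$a\le f\le A,\qquad f^*\le A,\qquad M(f(t))-M(f^*)\ge D .$$
*Then $(f,J)$ is a strict subsolution for some $J$ which is uniformly continuous in $z$, uniformly in $y$. Moreover,*
$$\frac d{dt}M(f)\le-\frac\kappa2\big(M(f)-M(f^*)\big).\tag{4.2}$$

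*Proof.* For each $y$ the function $\mu_0(f-f^*)$ has integral zero. Put
$$J_1=\kappa\nabla\Delta^{-1}\big(\mu_0(f-f^*)\big)-\sigma\mathcal Bf .$$
Then $(f,J_1)$ satisfies (2.2), $\langle J_1\rangle=0$, and $\|J_1\|_{C^\alpha}\le C\kappa A$. Integration by parts against $\Phi$ gives, for small $c_1$,
$$\int_\Omega\omega_{J_1}dx=\kappa\big(M(f)-M(f^*)\big)-\sigma\int_\Omega\langle\mathcal Bf\cdot w\rangle dx\ge\frac\kappa2\big(M(f)-M(f^*)\big).$$
With (2.3) this proves (4.2).

Let $\bar\omega(t)$ be the mean of $\omega_{J_1}$ over $\Omega$. Using the summation convention, define
$$Z=\mathcal D(\bar\omega-\omega_{J_1}),\qquad\Psi_{il}=\frac{G_iZ_l-G_lZ_i}{d-1},\qquad(J_2)_i=\partial_l\Psi_{il}.$$
The matrix $\Psi$ is antisymmetric and vanishes on $\partial\Omega$, so $J_2$ is orthogonal to all gradients. Also $\langle J_2\rangle=0$. Because $\partial_lw_i$ is symmetric, (2.1) gives
$$\omega_{J_2}=\partial_l\langle\Psi_{il}w_i\rangle=\operatorname{div}Z .$$
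Hence $J=J_1+J_2$ makes $(f,J)$ a subsolution, with
$$\omega_J=\bar\omega\ge\frac{\kappa D}{2|\Omega|},\qquad\|J\|_\infty\le C\kappa A .$$
For small $c_1$, (4.1) implies (2.4).

Finally, (2.2) shows that $t\mapsto\mu_0f(t,\cdot,y)$ is Lipschitz into $(H^1)^*$, uniformly in $y$. The operator $\nabla\Delta^{-1}$ has the same compactness property as $\mathcal B$ in section 3.1(c). Therefore $J_1$ is uniformly continuous in $t$ with values in $C^\alpha$, uniformly in $y$. It follows that $Z$ is continuous with values in $C^{1,\alpha}$, and that $J$ is uniformly continuous. ∎

## 5. Smoothing a subsolution

Almost everywhere continuity of $\langle wf\rangle$ need not pass to $U$. We repair this by de Rham's regularization [13], in which one averages over diffeomorphisms.

**Lemma 5.1.** *Under the hypotheses of Proposition 2.3 there is a strict regular subsolution joining $f^0$ and $f^T$.*

*Proof.* **The scale.** Put $W=\langle wf\rangle$ and fix $\eta>0$. Let $O$ be the union of the open balls in $Q$ on which the oscillation of $W$ is less than $\eta$. This set has full measure.

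Suppose $|W(t,\cdot)-W_0|\le\eta$ on $B=B(x_0,R)\subset\Omega$, with $W_0$ constant. On $B$, the field $U(t)$ differs from the whole-space projection of $(W-W_0)1_B$ by a harmonic field whose $L^2$ norm is at most $C\|W\|_\infty$. The whole-space projection maps $L^\infty$ to BMO. Hence $U(t)$ has mean oscillation at most $C\eta$ on all sufficiently small balls centered in $B(x_0,R/2)$, with a threshold radius independent of $t$.

Summing bump functions with small coefficients, we obtain a smooth function $0\le\psi\le1$ on $\mathbb R^{d+1}$, with $\{\psi>0\}=O$, for which the following holds. If $z\in O$ and $r\le\psi(z)^2$, then $B(x,r)\subset\Omega$, and the mean oscillation of $U(t)$ on $B(x,r)$ is at most $C\eta$, apart from a null set of times.

For small $\varepsilon$ put $r=\varepsilon\psi^2$. Its space-time derivatives satisfy $|\partial r|\le C\sqrt{\varepsilon r}$ and $|\partial^2r|\le C\varepsilon$. Constants in terms involving $\varepsilon$ may depend on $\eta$.

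**The regularization.** For $|\zeta|\le1$, the map $\Theta_\zeta(t,x)=x+r(t,x)\zeta$ is a diffeomorphism of $\bar\Omega$ for each $t$. It is the identity off $O$. Let $\rho$ be a standard even mollifier, and put
$$\mathcal RF(z)=\int F(t,\Theta_\zeta)\rho(\zeta)\,d\zeta .$$
The functions $h=\mu_0(f-1)$ and $n=U(f-1)+J$ satisfy $\partial_th+\operatorname{div}n=0$ and $\langle h\rangle=\langle n\rangle=0$. By a change of variables in the weak formulation, the same is true, with the same end values, of
$$h^\sharp=\int\det(D\Theta_\zeta)\,h(t,\Theta_\zeta)\rho\,d\zeta,$$
$$n^\sharp=\int\operatorname{adj}(D\Theta_\zeta)\big[n(t,\Theta_\zeta)-h(t,\Theta_\zeta)\,\partial_t\Theta_\zeta\big]\rho\,d\zeta .$$
Here
$$\det D\Theta_\zeta=1+\zeta\cdot\nabla r,\qquad\operatorname{adj}D\Theta_\zeta=(1+\zeta\cdot\nabla r)I-\zeta\otimes\nabla r,$$
and the last matrix fixes $\zeta$. Define
$$f^\sharp=1+h^\sharp/\mu_0,\qquad U^\sharp=\mathcal P\langle wf^\sharp\rangle,\qquad J^\sharp=n^\sharp-U^\sharp(f^\sharp-1).$$
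This pair satisfies (2.2).

**Estimates.** Call a function $E$ *negligible* if it vanishes off $O$ and, in $O$,
$$|E|\le C\varepsilon^{1/2}r^{3/8},\qquad|\nabla_xE|\le C\varepsilon^{1/2}r^{-5/8}.$$
Its $C^{3/8}(\bar\Omega)$ norm is then $O(\varepsilon^{1/2})$. To see this, suppose $r(x)\ge r(x')$. Use the gradient bound if $|x-x'|\le r(x)$, and the first bound otherwise.

If $F\in L^\infty_tL^{8d}_x$, its smooth averages at scale $r$ are $O(r^{-1/8})$, and their gradients are $O(r^{-9/8})$. Thus each term
$$\partial r\int\zeta_iF(t,\Theta_\zeta)\rho\,d\zeta$$
is negligible. If $b$ is $C^1$ and $F$ is bounded, the commutator $b\mathcal RF-\mathcal R(bF)$ is $O(r)$ and has bounded gradient, so it too is negligible. Writing $\approx$ for equality up to negligible terms, we get
$$f^\sharp\approx\mathcal Rf,\qquad n^\sharp\approx\mathcal Rn,\qquad\langle w(f^\sharp-1)\rangle\approx\mathcal R\langle w(f-1)\rangle .$$
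Since $\langle w\rangle$ is a gradient, $\langle w(f-1)\rangle=U+\nabla p$ with $\nabla p\in L^\infty_tL^{8d}_x$. Now $\mathcal R\nabla p\approx\nabla\mathcal Rp$, while
$$\mathcal RU\approx\int\operatorname{adj}(D\Theta_\zeta)U(t,\Theta_\zeta)\rho\,d\zeta,$$
and the right side is orthogonal to gradients. Applying $\mathcal P$, we find $\|U^\sharp-\mathcal RU\|_{C^{3/8}}=O(\varepsilon^{1/2})$.

The product of $\mathcal RU=O(r^{-1/8})$ with a negligible term is $O(\varepsilon^{1/2})$. Consequently
$$J^\sharp=\mathcal RJ+\big[\mathcal R(Uf)-\mathcal RU\,\mathcal Rf\big]+O(\varepsilon^{1/2}).$$
The bracket is at most $C\eta\|f\|_\infty$, by the choice of $\psi$. Since $\mathcal R$ is an average, (2.4) persists if we first choose $\eta$ and then $\varepsilon$ small.

**Regularity.** By (2.2), $h$ is weakly continuous in $t$, uniformly in $y$. For almost every $t_0$, the function $W$ is continuous at $(t_0,x)$ for almost every $x$. Dominated convergence then shows that $W$, and hence $U$, is continuous at $t_0$ with values in $L^2$. So $n=Uh/\mu_0+J$ is weakly continuous at $t_0$, uniformly in $y$.

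In $O$, the functions $h^\sharp$ and $n^\sharp$ are integrals of $h$ and $n$ against smooth kernels. They are therefore a.e. continuous. The field $U^\sharp$ is weakly continuous in $t$ and locally equicontinuous in $x$ on $O$, so it is continuous there. Hence $J^\sharp$ is a.e. continuous too. ∎

## 6. Oscillations

**6.1. Removing one elementary flux.**

**Lemma 6.1.** *Let $(f,J)$ be a regular subsolution and $(e,g)$ a compatible pair. There are regular subsolutions $(f_n,J_n)$ with the same end values, and functions $s_n(z)$ with $|s_n|\le C_d$, such that*
$$s_n\rightharpoonup0,\qquad s_n^2\rightharpoonup1,\qquad\|f_n-f-s_ng\|_\infty+\|J_n-J+eg\|_\infty\to0 .$$

*Proof.* We begin with two facts about plane waves. Let $|\xi|=1$, $P_\xi=I-\xi\otimes\xi$, $\vartheta=\lambda\xi\cdot(x-ct)+\vartheta_0$, and $Z\in C_c^1(Q;\mathbb R^d)$. The field with components
$$\lambda^{-1}\partial_l\big[(Z_i\xi_l-Z_l\xi_i)\sin\vartheta\big]\tag{6.1}$$
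is divergence free and compactly supported, and it equals $P_\xi Z\cos\vartheta+O(\lambda^{-1})$. Furthermore,
$$\|\mathcal P(Z\cos\vartheta)-P_\xi Z\cos\vartheta\|_\infty=O(\lambda^{-1/2}).\tag{6.2}$$
Indeed, let $\tilde Z$ be the mollification of $Z$ at scale $1/\lambda$. Then $Z\cos\vartheta$ is the sum of (6.1) formed with $\tilde Z$, the gradient of $\lambda^{-1}\xi\cdot\tilde Z\sin\vartheta$, and a remainder. The remainder is $O(\lambda^{-1})$ in $C^0$ and $O(1)$ in $C^1$, hence $O(\lambda^{-1/2})$ in $C^{1/2}$.

Fix $\varepsilon>0$. By Vitali's theorem, almost all of $Q$ is covered by disjoint open cubes $Q_k\Subset Q$ of diameter less than $\varepsilon$ on which $f$, $U/\mu_0$, $e$, and $g$ oscillate by less than $\varepsilon$. Denote their values at a typical point $(t_k,x_k)\in Q_k$ by $f_k(y)$, $c_k$, $e_k$, and $g_k(y)$. Put $b_k(x)=\langle w(x,\cdot)g_k\rangle$.

Compatibility says that $e_k\perp b_k(x_k)-e_k$. Choose a unit vector $\xi_k$ parallel to $b_k(x_k)-e_k$, or perpendicular to $e_k$ if this difference vanishes. Then $P_{\xi_k}b_k(x_k)=e_k$.

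Using products of one-dimensional partitions, choose functions $\chi_i\in C_c^\infty(Q_{k(i)})$, locally finite in $\bigcup Q_k$, such that $\sum\chi_i^2=2$ there and at most $2^{d+1}$ of them are nonzero at any point. With $k=k(i)$, set
$$\vartheta_i=\lambda_i\xi_k\cdot(x-c_kt),\qquad s=\sum_i\chi_i\sin\vartheta_i .$$
Then $|s|\le C_d$, and $s^2-1=\sum_i\tau_i$ almost everywhere, where
$$\tau_i=-\tfrac12\chi_i^2\cos2\vartheta_i+\sum_{j<i}\chi_i\chi_j\big[\cos(\vartheta_i-\vartheta_j)-\cos(\vartheta_i+\vartheta_j)\big].$$
Only indices belonging to the same cube contribute to this sum. Define
$$\Psi_i=-\lambda_i^{-1}\mu_0\chi_ig_k\xi_k\cos\vartheta_i,\qquad f_i'=\mu_0^{-1}\operatorname{div}\Psi_i,\qquad U_i'=\mathcal P\langle wf_i'\rangle .$$
Let $\lambda_i\to\infty$ with the earlier frequencies fixed. Direct differentiation and (6.2) give, uniformly,
$$\begin{aligned}f_i'&=g_k\chi_i\sin\vartheta_i+o(1),\\ U_i'&=P_{\xi_k}b_k\,\chi_i\sin\vartheta_i+o(1),\\ -\partial_t\Psi_i&=\mu_0(c_k-P_{\xi_k}c_k)g_k\chi_i\sin\vartheta_i+o(1).\end{aligned}$$
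Since $e_k\perp\xi_k$, (6.1) supplies divergence-free fields, compactly supported in $Q_k$, of the form
$$X_i=\mu_0P_{\xi_k}c_k\,\chi_i\sin\vartheta_i+e_k\tau_i+o(1).$$
Choose the $\lambda_i$ successively so that each error above is at most $2^{-i}\varepsilon/(1+|c_k|)$. Require also that $\chi_i\sin\vartheta_i$ and $\tau_i$ have $H^{-1}(Q)$ norm at most $2^{-i}\varepsilon$. Put
$$f'=\sum_if_i',\qquad U'=\sum_iU_i',\qquad m'=\sum_i\big(-\partial_t\Psi_i+g_kX_i+f_kU_i'\big).$$
Then $\partial_t(\mu_0f')+\operatorname{div}m'=0$ with zero end values. Also $\langle f'\rangle=0$, $\langle m'\rangle=U'$, and $U'=\mathcal P\langle wf'\rangle$. Thus $f+f'$, together with
$$\tilde J=J+m'-Uf'-U'f-U'f',$$
satisfies (2.2). On $Q_k$ we have
$$f'=sg+O(\varepsilon),\qquad U'=se+O(\varepsilon),\qquad Uf'=\mu_0c_ksg_k+O(\varepsilon),$$
$$m'=\mu_0c_ksg_k+(s^2-1)eg+sef+O(\varepsilon).$$
The constants do not depend on $k$. For $Uf'$ this uses the factor $1+|c_k|$ and the fact that $f_i'$ is supported in $Q_{k(i)}$. Hence $\tilde J=J-eg+O(\varepsilon)$.

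On $\bigcup Q_k$, each of $f'$, $U'$, and $m'$ is a locally finite sum plus a uniformly convergent series of continuous functions. The new subsolution is therefore regular. Now let $\varepsilon=1/n$. ∎

**6.2. Proof of Proposition 2.3.** Let $\mathcal S$ be the set of strict regular subsolutions joining $f^0$ and $f^T$. It is nonempty by Lemma 5.1.

Consider the weak* compact metrizable set of measures $\Gamma$ on $\bar Q\times Y$ whose $z$-marginal is $dt\,d\mu_0$. It contains $\Gamma_f=f\,dt\,d\gamma_\times$ for $(f,J)\in\mathcal S$. With $\bar y=\mathbb E_\Gamma(y\mid z)$, put
$$V(\Gamma)=\int|y|^2d\Gamma-\int|\bar y|^2\,dt\,d\mu_0 .$$
This functional is upper semicontinuous. It vanishes exactly when $\Gamma$ is carried by a graph.

We claim that an open set $\mathcal O$ which contains $\Gamma_f$ for some $(f,J)\in\mathcal S$ also contains one with $V(\Gamma_f)$ and $\|J\|_\infty$ as small as we please. Let $V_*$ be the infimum of $V$ over the elements of $\mathcal S$ in $\mathcal O$. Take one such element $(f,J)$, put $a=\inf f$, and fix $\varepsilon>0$.

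For small $\kappa>0$, the flux $J-\kappa G$ still satisfies the inequalities (2.4). Lemma 2.2 writes it as $\sum e_lg_l$ with $C_d\sum\|g_l\|_\infty\le a/4$. Apply Lemma 6.1 to these pairs in turn. We obtain a regular subsolution $(\hat f,\hat J)$ with
$$\hat f\ge a/2,\qquad\Gamma_{\hat f}\in\mathcal O,\qquad V(\Gamma_{\hat f})\le V(\Gamma_f)+\varepsilon,$$
and with $\hat J$ arbitrarily close to $\kappa G$. Since $\omega_{\kappa G}=d\kappa$, any subsolution with density at least $a/5$ and flux sufficiently close to $\kappa G$ is strict, provided $\kappa$ was chosen small. In particular $(\hat f,\hat J)\in\mathcal S$.

Choose the coordinate $y_j$ which contributes most to $V(\Gamma_{\hat f})$. Apply Lemma 6.1 once more, with
$$e=0,\qquad g=\frac{\hat f\,(y_j-\langle y_j\hat f\rangle)}{2C_d\operatorname{diam}Y}.$$
For large $n$ we have $f_n\ge a/5$, so the new subsolutions belong to $\mathcal S$, and their measures lie in $\mathcal O$. Because $s_n\rightharpoonup0$ and $s_n^2\rightharpoonup1$,
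$$\lim_nV(\Gamma_{f_n})=V(\Gamma_{\hat f})-\int|\langle yg\rangle|^2dt\,d\mu_0\le V(\Gamma_{\hat f})-cV(\Gamma_{\hat f})^2 .$$
The last step is the Cauchy–Schwarz inequality, and $c>0$ depends only on $d,T,Y$. Hence $V_*\le V(\Gamma_f)+\varepsilon-cV_*^2$ for every choice of $f$ and $\varepsilon$, so $V_*=0$. The passage from $(f,J)$ to $(\hat f,\hat J)$ also makes the flux arbitrarily small, and the claim follows.

By the claim and upper semicontinuity, we can choose $(f_n,J_n)\in\mathcal S$ with $\|J_n\|_\infty<1/n$, and nested closed balls centered at $\Gamma_{f_n}$, with radii tending to zero, on which $V<1/n$. The limit $\Gamma$ has $V(\Gamma)=0$. It is therefore carried by the graph of a map $u:Q\to Y$.

The $z$-marginal is fixed, so approximating $u$ by continuous functions gives $\int|y-u(z)|\,d\Gamma_{f_n}\to0$. Hence $\langle\psi f_n\rangle\to\psi(z,u)$ in $L^2(Q)$ for every continuous $\psi$. In particular $U_n\to U=\mathcal P\{w(x,u)\}$ in $L^2(Q)$. Passing to the limit in (2.2), we obtain for all $C^1$ functions $\varphi(t,x,y)$
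$$\iint_Q\mu_0\varphi_t(z,u)+U\cdot\varphi_x(z,u)\,dz=\int\varphi(T)f^Td\gamma_\times-\int\varphi(0)f^0d\gamma_\times .$$
Thus, for each $C^1$ function $\varphi(x,y)$, the function $t\mapsto\int\varphi\,d\gamma_{u^t}$ agrees almost everywhere with a Lipschitz function which has the required end values. Using a countable dense set of $\varphi$, we get a weak* continuous curve which equals $\gamma_{u^t}$ for almost every $t$ and satisfies (1.2). Functions of $y$ alone show that its second marginal is $\mu_1$.

Finally, $\Gamma$ can be placed in any neighborhood of a given $\Gamma_f$ with $(f,J)\in\mathcal S$. Since $\Gamma_f$ is not carried by a graph, there are infinitely many solutions. ∎

## 7. Global solutions

*Proof of Theorem 1.1.* First, $m=M(\gamma_\times)-M_*$ is positive. Otherwise, varying $\gamma_\times$ by densities $1+\varepsilon\phi(x)\psi(y)$ would show that $\langle\Phi\psi\rangle$ is independent of $x$ for every bounded $\psi$ with $\langle\psi\rangle=0$. Then $\langle w\psi\rangle=0$ for all such $\psi$, contradicting (2.1). By linearity of $M$,
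$$f\ge a'\quad\Longrightarrow\quad M(f)-M_*\ge a'm .\tag{7.1}$$

Put $a_n=3^{-n}a$ and $A_n=3^{nd}A'$. If $A'\ge A$ is large, block approximations of a minimizer give densities $f_n^*\le A_n$ with $M(f_n^*)\le M_*+a_nm/6$.

Suppose a solution has been constructed up to a time $t_n$, and that its density at that time lies between $a_n$ and $A_n$. Choose $\kappa_n,\sigma_n$ by (4.1), with the parameters $a_{n+1}$, $A_n$, and $D=a_n\min(1,m/6)$. Solve (3.1) with $f^*=f_n^*$ until time $t_{n+1}=t_n+1/\kappa_n$.

Proposition 3.2 gives $a_{n+1}\le f\le A_n$. By (7.1),
$$M(f)-M(f_n^*)\ge\tfrac12\big(M(f)-M_*\big)\ge D .$$
Lemma 4.1 therefore applies, and (4.2) yields
$$M(f(t_{n+1}))-M_*\le e^{-1/4}\big(M(f(t_n))-M_*\big).$$
Propositions 3.2(iii) and 2.3 replace $f$ on $[t_n,t_{n+1}]$ by any of infinitely many weak solutions with the same end values, given by maps at almost every time. This completes the induction.

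We have $1\le t_{n+1}-t_n\le C3^{n(2d+3)}$, so the solution is global. Its cost is nonincreasing. For $t_n\le t\le t_{n+1}$, therefore,
$$M(\gamma^t)-M_*\le Ce^{-n/4}\le C3^{-n/5}\le C(1+t)^{-1/(10d+15)} .$$
The last assertion of the theorem follows from compactness of $\mathfrak X$. ∎

*Proof of Corollary 1.2.* Given $u$, approximate $\gamma_u$ by a convex combination of a block approximation and $\gamma_\times$. Start a solution there, and select a small time at which it is a map. This produces admissible initial maps $u_n$ with $\gamma_{u_n}\rightharpoonup\gamma_u$. Such convergence implies $u_n\to u$ in $L^2$. ∎

## 8. The quadratic cost

Here $\mu_0v^t=\mathcal P\,\mathbb E_{\gamma^t}(y\mid x)$ depends only on barycenters, and $G=G(y)$. This allows us to group the mass into composite particles which have finitely many barycenters.

*Proof of Theorem 1.3.* It suffices to reach, at some time $T\ge1$, a measure which again dominates a positive multiple of $\gamma_\times$ and whose cost is arbitrarily close to $M_*$. We can then repeat the construction.

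Let $0<\delta\le a/2$ be small. Choose a Borel map $\pi:Y\to Y$ with finite range and $|\pi(y)-y|\le\delta/(4\|G\|_\infty)$. By (2.1),
$$K_y=(1-\delta)\delta_y+\big[\delta+(1-\delta)G\cdot(\pi(y)-y)\big]\mu_1$$
is a probability measure, where $\delta_y$ is the Dirac mass at $y$. It satisfies $K_y\ge\frac\delta2\mu_1$, and its barycenter is $\Pi(y)=(1-\delta)\pi(y)+\delta\langle y\rangle$.

Disintegrate $\gamma^0=\mu_0(dx)\,\nu_x(dy)$, and solve
$$\nu_x'=\frac{\nu_x-\delta\mu_1}{1-\delta}-(G\cdot r_x)\mu_1,\qquad r_x=\int(\pi(y)-y)\,d\nu_x'(y).$$
This is a linear equation for $r_x\in\mathbb R^d$ whose matrix is within $1/2$ of the identity. Its solution satisfies $|G\cdot r_x|\le\delta/2$. Hence $\nu_x'$ is a probability measure with
$$\nu_x'\ge\tfrac a4\mu_1,\qquad\nu_x=\int K_y\,d\nu_x'(y).$$
Put $\gamma'=\mu_0(dx)\,\nu_x'(dy)$ and $\hat\gamma^0=(\mathrm{id}\times\Pi)_\#\gamma'$.

The second marginal $\hat\mu_1$ of $\hat\gamma^0$ has finite support and lies between $(1\pm\delta/2)\Pi_\#\mu_1$. Since $|\Pi(y)-y|\le C\delta$, it satisfies (H) for small $\delta$, and its minimal cost is at most $M_*+C\delta$. The density of $\hat\gamma^0$ with respect to $\mu_0\times\hat\mu_1$ is bounded above and below. Theorem 1.1 therefore gives a weak solution $\hat\gamma^t$, with velocity $v^t$, and a time $T\ge1$ such that $M(\hat\gamma^T)\le M_*+C\delta$.

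We use the superposition principle [1, Theorem 8.2.1]: a narrowly continuous probability solution of the continuity equation with square integrable velocity consists of the time marginals of a measure on integral curves. Apply it, after normalization, to $\hat\gamma^t(\cdot\times\{p\})$ for each atom $p$ of $\hat\mu_1$. Conditioning on the starting point $x$ gives probability measures $\mathbf Q_{p,x}$ on integral curves $X$ of $v$. Define
$$\int\varphi\,d\gamma^t=\iiint\varphi(X(t),y')\,K_y(dy')\,\mathbf Q_{\Pi(y),x}(dX)\,\gamma'(dx,dy).$$
This curve starts at $\gamma^0$, stays in $\mathfrak X$, is transported by $v$, and satisfies $\gamma^t\ge\frac\delta2\gamma_\times$. Its conditional barycenters are those of $\hat\gamma^t$, so it is a weak solution. For the same reason
$$M(\gamma^T)-M(\hat\gamma^T)=\tfrac12\int|y|^2\,d(\mu_1-\hat\mu_1)=O(\delta).\qquad∎$$

## 9. Arbitrary initial maps

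**9.1. Proof of Theorem 1.4.** The optimal map is a stationary solution, as one sees by varying it along smooth flows which preserve $\mu_0$. We may therefore assume that $\gamma^0=\gamma_{u^0}$ is not optimal. Choose a density $f^*$ with $\inf f^*>0$, and $D\in(0,1]$, such that
$$M(\gamma^0)-M(f^*)\ge3D .$$

Decreasing $\varepsilon$ if necessary, assume that $\Phi$ is $C^2$ near $\bar\Omega\times Y'$, where $Y'$ is the closed $\varepsilon$-neighborhood of $Y$. Let $y_c$ be the centroid of $Y'$. For small $\delta$ and $y\in Y$,
$$K(y,y')=(1-\delta)\rho_\delta\Big(y'-\frac{y-\delta y_c}{1-\delta}\Big)+\frac\delta{|Y'|}$$
is a probability density in $y'\in Y'$ with barycenter $y$. It is bounded above and below.

Choose $\delta_n\to0$, with corresponding kernels $K_n$, and set
$$d\mu_1^n=\langle K_n(\cdot,y')\rangle\,dy',\qquad\Phi_n(x,y)=\int\Phi(x,y')K_n(y,y')\,dy' .$$
Since $\mu_1$ is absolutely continuous, $\mu_1^n\to\mu_1$ in total variation. We take all $\delta_n$ so small that this distance is at most $\varepsilon$ and $\|\Phi_n-\Phi\|_\infty\le D/2$. Each $\mu_1^n$ has support $Y'$ and satisfies (H).

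For a density $f$ put
$$\mathcal K_nf(x,y')=\frac{\langle K_n(\cdot,y')f(x,\cdot)\rangle}{\langle K_n(\cdot,y')\rangle}.$$
This is a density for the target $\mu_1^n$, with the same conditional barycenters as $f$. It lies between $a_n=\inf K_n/\sup K_n$ and $1/a_n$, whatever the bounds on $f$.

Let $T\le\varepsilon$, and put $I_n=[2^{-n-1}T,2^{-n}T]$ for $n\ge0$. On $I_n$ choose $\kappa,\sigma$ by (4.1), for the target $\mu_1^n$ and the parameters $a_n$, $1/a_n$, $D$. Let $f$ be the solution from Proposition 3.2 which starts at $\gamma^0$ and has $w=-\partial_x\Phi_n$ on $I_n$.

Testing (3.1) with $\Phi$ and using section 3.1(b), we get $|M(f(t))-M(\gamma^0)|\le Ct$. The constant does not depend on $T$, $\kappa$, or $\sigma$, so we may fix $T$ with $CT\le D$.

On $I_n$, the function $\mathcal K_nf$ solves (3.1) for the target $\mu_1^n$, with the original field $w=-\Phi_x$ and with $\mathcal K_nf^*$ in place of $f^*$. Its moments are a.e. continuous, and
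$$M(\mathcal K_nf)-M(\mathcal K_nf^*)=\int\Phi_n(f-f^*)\,d\gamma_\times\ge D .$$
Lemma 4.1 and Proposition 2.3 give a weak solution on $I_n$ for the target $\mu_1^n$. It has the end values of $\mathcal K_nf$ and is a map at almost every time. At time $T$ the density $f(T)$ is bounded above and below, by Proposition 3.2(i). We continue from $f(T)\gamma_\times$ by Theorem 1.1.

For $t>0$ let $u^t$ be the conditional barycenter of the measure just constructed. At each junction both one-sided values equal $\langle yf\rangle$. Hence $u^t$ is weakly continuous and solves (1.1) on $(0,\infty)$, and (ii) and (iii) hold.

The equation shows that $\mu_0u^t$ is uniformly Lipschitz in $t$ with values in $(H^1)^*$. Since $u^{2^{-n}T}=\langle yf(2^{-n}T)\rangle\rightharpoonup u^0$, we have $u^t\rightharpoonup u^0$ as $t\to0$. For $t\in I_n$, Jensen's inequality gives
$$\int|u^t|^2d\mu_0\le\int|y|^2d\mu_1^n\longrightarrow\int|u^0|^2d\mu_0 ,$$
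so the convergence is strong. As $t\to\infty$ the measures converge to $\gamma_{u_*}$, and the same argument gives $u^t\to u_*$ in $L^2$. ∎

Except for strong attainment of the initial value, this proof works from any nonoptimal $\gamma^0\in\mathfrak X$. A classical solution with finite lifespan has a weak* limit at its final time, by (1.2). Under (T) it can therefore be continued to a global distributional solution which converges to $u_*$, with the layer placed immediately after that time.

**9.2. Why the layer is needed.** The following uniqueness statement is an instance of the usual relative energy method; compare [4, Theorem 2.2].

**Proposition 9.1.** *Let $\bar u\in C^1([0,T]\times\bar\Omega;Y)$ be a measure preserving solution of (1.1), with velocity $\bar v$. Then $\gamma_{\bar u^t}$ is the only weak solution on $[0,T]$ which starts at $\gamma_{\bar u^0}$.*

*Proof.* For any such weak solution put $E(t)=\int|y-\bar u^t(x)|^2d\gamma^t$. Since $\Phi_x$ is Lipschitz in $y$, we have $\|v^t-\bar v^t\|_2\le CE^{1/2}$. By (1.2),
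$$E'=-2\int(y-\bar u)\cdot\big((v-\bar v)\cdot\nabla\bar u\big)\,d\gamma^t\le CE .$$
As $E(0)=0$, the function $E$ vanishes identically. ∎

Let $\mu_0=\mu_1$ be uniform on the unit ball, and take the quadratic cost. The map $u^0(x)=-x$ is stationary and is not optimal. By Proposition 9.1, the only weak solution starting from it is constant. Thus Theorem 1.1 cannot hold for all $\gamma^0\in\mathfrak X$, and Theorem 1.4 cannot hold with $\varepsilon=0$.
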